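\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\cco}{\overline{\operatorname{co}}\,}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\qep}{QEP}
\DeclareMathOperator{\qvi}{QVI}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inn}{inn}
\DeclareMathOperator{\ind}{ind}

\title{A necessary and sufficient substitute for uniform coerciveness in quasi-equilibrium problems}
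\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quasi-equilibrium problem the feasible set moves with the unknown. Cotrina, Hantoute and Svensson proved that such a problem is solvable on an unbounded subset of $\R^n$ under a uniform coerciveness condition, which forces all the feasible sets to meet one ball. We replace this requirement by a topological property of the constraint map that is necessary and sufficient for all the associated problems to have a solution in the ball. When the feasible sets have interior points in $\R^n$, the property is decided by finitely many Brouwer degrees, which also give a sharp lower bound on the number of solutions. The existence theorem holds in separable reflexive Banach spaces, and examples show that separability and the regularity added in infinite dimension cannot be dropped.
\end{abstract}

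\section{Introduction}

Let $C$ be a non-empty subset of a real Banach space and let $f:C\times C\to\R$. In the terminology of Blum and Oettli \cite{BO}, the \emph{equilibrium problem} asks for a point $x_0\in C$ with $f(x_0,y)\geq0$ for every $y\in C$. If the feasible set moves with the unknown, through a set-valued map $K:C\tos C$, one obtains the \emph{quasi-equilibrium problem}: find
\begin{align}\label{QEP}
x_0\in K(x_0)\quad\mbox{with}\quad f(x_0,y)\geq0\ \mbox{ for every }y\in K(x_0).
\end{align}
We write $\qep(f,K)$ for its solution set and $\fix(K)$ for the set of points with $x\in K(x)$. Quasi-variational inequalities and generalized Nash games both take this form.

For compact $C\subset\R^n$, Cubiotti \cite{Cu95,Cu97} showed that $K$ need not be upper semi-continuous, as long as it is lower semi-continuous and $\fix(K)$ is closed. This line was continued in \cite{CGP,CZ}, and Castellani and Giuli \cite{CG15,CG20,CG23} carried it to compact subsets of infinite-dimensional spaces. For unbounded sets, coerciveness conditions were proposed by Tian and Zhou \cite{TZ}, Cubiotti \cite{Cu95}, Aussel and Sultana \cite{AS}, and Castellani and Giuli \cite{CG19}; the last of these extends the conditions of \cite{Cu95,KD}. Our starting point is the main theorem of Cotrina, Hantoute and Svensson \cite[Theorem 3.1]{CHS}, restated below as Corollary \ref{CHS}. It is set in $\R^n$ and rests on the \emph{uniform coerciveness condition}: for some $\rho>0$,
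\begin{itemize}
\item[(U1)] $K(w)$ meets the open ball $B_\rho$ for every $w\in C$;
\item[(U2)] for each $z\in\fix(K)$ there is $\rho_z\in\,]0,\rho[$ such that, whenever $x\in K(z)$ and $\rho_z<\|x\|\leq\rho$, some $y\in K(z)$ satisfies $\|y\|<\|x\|$ and $f(x,y)\leq0$.
\end{itemize}

Conditions like (U1) come from the usual method of proof. One intersects the values of $K$ with a compact convex set, solves the truncated problem, and uses coerciveness to return to the original one. A requirement of the same kind, namely a reference point common to the values of $K$, appears in the degree-theoretic treatment of quasi-variational inequalities in \cite[Section 2.8]{FP}. Such requirements exclude maps as simple as $K(x)=[2x-1,2x+1]$, see Example \ref{ex-trunc}.

This paper determines exactly what can take the place of (U1). We call $K$ \emph{essential} if each of its continuous selections that points inwards at the boundary fixed points has a fixed point (Definition \ref{def-ess}). The results are as follows.
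\begin{enumerate}
\item The theorem of \cite{CHS} remains true when (U1) is replaced by essentiality (Theorem \ref{main}). It is enough that an integer $\ind(K,B_\rho)$, which does not depend on $f$, be non-zero; (U1) is just one condition under which this integer equals $1$.
\item No weaker hypothesis on $K$ guarantees a solution in $\overline B_\rho$, even among quasi-variational inequalities with a continuous operator (Theorem \ref{converse}).
\item If the values of $K$ have interior points in $\R^n$, then $K$ is essential if and only if some connected component of $\{x\in C\cap B_\rho: x\in\Int K(x)\}$ has non-zero degree. The closure of every such component contains a solution (Theorem \ref{solid}).
\item Theorem \ref{main} holds in every separable reflexive Banach space, with no norm compactness of $C$ and no closedness of the graph of $K$. Its two additional regularity assumptions are void in $\R^n$ and cannot be dropped in $\ell^2$. It also covers quasi-monotone functions.
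\end{enumerate}

Section \ref{preliminaries} collects the tools on selections and degree. Section \ref{results} contains the theorems and the examples. Section \ref{applications} applies them to quasi-variational inequalities and to generalized Nash equilibrium problems.

\section{Preliminaries and basic results}\label{preliminaries}

Unless stated otherwise, $E$ is a real separable Banach space, and $\R^n$ has the Euclidean norm. For $S\subset E$, the symbols $\overline S$, $\partial S$, $\Int S$, $\co S$ and $\cco S$ stand for the closure, boundary, interior, convex hull and closed convex hull in the norm topology. A convex set is \emph{finite-dimensional} if its affine hull is, and then $\ri S$ is its relative interior. The open ball of radius $\rho$ about the origin is $B_\rho$.

A set-valued map $\Phi:X\tos E$ on a topological space $X$ is \emph{lower semi-continuous} if $\{x:\Phi(x)\cap V\neq\emptyset\}$ is open for every norm-open set $V$. A \emph{selection} of $\Phi$ is a continuous map $s:X\to E$ with $s(x)\in\Phi(x)$ for all $x$.

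\emph{In these two notions, a domain contained in a weakly compact subset of $E$ always carries the weak topology.} This topology is metrizable there, because $E$ is separable. Thus lower semi-continuity means that $\operatorname{dist}(y,\Phi(x_k))\to0$ whenever $x_k\wto x$ and $y\in\Phi(x)$. This is the lower half of Mosco continuity, and in $\R^n$ it is the usual notion.

The following rules are standard; see \cite[Sections 1 and 2]{Mi} and \cite[Section 2]{CHS}.

\begin{lemma}\label{rules}
If $\Phi:X\tos E$ is lower semi-continuous, then so are
\begin{enumerate}
\item the map $x\mapsto\cco\Phi(x)$;
\item the map $x\mapsto\{y\in\Phi(x):(x,y)\in O\}$, for any open set $O\subset X\times E$;
\item the map equal to $\Psi$ on $A$ and to $\Phi$ elsewhere, for any closed set $A\subset X$ and any lower semi-continuous $\Psi:A\tos E$ with $\Psi(x)\subset\Phi(x)$ on $A$.
\end{enumerate}
\end{lemma}

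\begin{theorem}[Theorem 3.2$''$ in \cite{Mi}]\label{Michael}
A lower semi-continuous map from a metrizable space into a Banach space, with non-empty closed convex values, has a selection.
\end{theorem}

We shall need selections that avoid the boundary of the values in a suitable sense. Given a non-empty closed convex set $D\subset E$, we write $w\in\inn D$ if every non-empty relatively open subset of $D$ contains a point $y$ such that
\[
w=\lambda y+(1-\lambda)z\quad\mbox{for some }z\in D\mbox{ and }\lambda\in\,]0,1[.
\]
This is a variant of Michael's inside points \cite[Section 5]{Mi}; compare also the face relative interior of \cite{DR}.

\begin{lemma}\label{inner}
Let $S\subset E$ be non-empty and convex, and let $w\in\inn\overline S$.
\begin{enumerate}
\item If $S$ is finite-dimensional, then $w\in\ri S$.
\item If $S$ is contained in an open convex set $V$, then $w\in V$.
\end{enumerate}
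\end{lemma}
\begin{proof}
Apply the definition to the relatively open set $\ri\overline S=\ri S$ in the first case, and to $\overline S\cap V$ in the second. A proper convex combination of a (relative) interior point of a convex set and a point of its closure is again a (relative) interior point.
\end{proof}

The next construction is Michael's \cite[Section 5]{Mi}. Selections through inside points were applied to quasi-equilibria in \cite{CG15,CG20}.

\begin{lemma}\label{selection}
Let $X$ be compact and metrizable, and let $\Phi:X\tos E$ be lower semi-continuous with non-empty values. Then there is a continuous $s:X\to E$ with $s(x)\in\inn\cco\Phi(x)$ for all $x\in X$.
\end{lemma}
\begin{proof}
Put $D(x):=\cco\Phi(x)$. By Lemma \ref{rules}(1), Lemma \ref{rules}(3) with $A$ a singleton, and Theorem \ref{Michael}, a selection of $D$ passes through each point of the graph of $D$. The space of continuous maps $X\to E$ is separable for the supremum norm, so the set of selections of $D$ contains a dense sequence $(s_j)_{j\geq1}$, possibly with repetitions. Hence $(s_j(x))_j$ is dense in $D(x)$ for every $x$.

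Choose $\lambda_j>0$ with $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\|s_j\|_\infty<\infty$. The map $s:=\sum_j\lambda_js_j$ is continuous. For every $x$ and $j$ we have $s(x)=\lambda_js_j(x)+(1-\lambda_j)z_j$, where $z_j:=(1-\lambda_j)^{-1}\sum_{i\neq j}\lambda_is_i(x)$ lies in the closed convex set $D(x)$. Thus $s(x)\in\inn D(x)$.
\end{proof}

We use the fixed point index in the following form \cite{GD}. Let $C\subset E$ be closed and convex, and let $V$ be bounded and open in $C$. Let $\sigma:\overline V\to C$ be norm-continuous, with relatively compact range and without fixed points on the boundary of $V$ relative to $C$. Then an integer $i_C(\sigma,V)$ is defined, and:
\begin{itemize}
\item if it is non-zero, then $\sigma$ has a fixed point;
\item it equals $1$ if $\sigma$ is constant with value in $V$;
\item two such maps have the same index if none of their convex combinations has a fixed point on the relative boundary of $V$;
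\item for $C=E$ it is the Leray--Schauder degree $\deg(I-\sigma,V,0)$, which by Borsuk's theorem is odd if $0\in V=-V$ and $\sigma$ is odd.
\end{itemize}

We also use Hopf's extension theorem \cite[Chapter 5, Section 1]{Hi}: for $n\geq2$, a continuous map from the boundary of a compact connected oriented $n$-manifold into the sphere $S^{n-1}$ extends continuously to the manifold if its degree is zero. It has the following classical consequence.

\begin{lemma}\label{Hopf}
Let $W\subset\R^n$ be bounded, open and connected, and let $v:\overline W\to\R^n$ be continuous and non-zero on $\partial W$. Then $v$ can be modified on a compact subset of $W$ into a continuous map that has no zero if $\deg(v,W,0)=0$, and exactly one zero otherwise.
\end{lemma}
\begin{proof}
Put $d:=\deg(v,W,0)$. If $n=1$, choose $[a,b]\subset W$ with all the zeros of $v$ in its interior, and replace $v$ on $[a,b]$ by its affine interpolant. This works because $d=0$ exactly when $v(a)$ and $v(b)$ have the same sign.

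Let $n\geq2$. The zeros of $v$ lie in a non-empty compact connected set $Q\subset W$. Take a smooth function $\psi$ with compact support in $W$ and equal to $1$ on $Q$, and a regular value $c\in\,]0,1[$. The component $M$ of $\{\psi\geq c\}$ that contains $Q$ is a compact connected manifold with boundary, and $v/\|v\|:\partial M\to S^{n-1}$ has degree $d$.

If $d=0$, extend this map to $M$ by Hopf's theorem, and multiply it by a positive continuous extension of $\|v\|$ from $\partial M$ to $M$. If $d\neq0$, take an open ball $B$ with $\overline B\subset\Int M$ and prescribe a map $\partial B\to S^{n-1}$ of degree $d$. The total degree on the boundary of the connected manifold $M\setminus B$ is $d-d=0$, so we can extend to $M\setminus B$ as before. On $B$ we extend by positive homogeneity about the centre, which is then the only zero.
\end{proof}

Finally, let $X$ be a convex subset of $C$. As in \cite{CHS}, a function $f:C\times C\to\R$
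\begin{itemize}
\item is \emph{quasi-monotone} on $X$ if $f(x,y)>0$ implies $f(y,x)\leq0$, for $x,y\in X$;
\item is \emph{properly quasi-monotone} on $X$ if $\min_if(x_i,x)\leq0$ whenever $x$ is a convex combination of $x_1,\dots,x_m\in X$;
\item has the \emph{upper sign property} on $X$ if, for $x,y\in X$, the inequalities $f((1-t)x+ty,x)\leq0$ for all $t\in\,]0,1[$ imply $f(x,y)\geq0$.
\end{itemize}
Each of the first two properties gives $f(x,x)\leq0$ on $X$. Neither implies the other \cite{BP01}.

\section{Main results}\label{results}

Let $C\subset E$ be closed and convex, and let $U$ be an open convex set that meets $C$ and for which
\[
X:=C\cap\overline U\quad\mbox{is weakly compact.}
\]
The model case is $U=B_\rho$ in a reflexive space. If $C$ itself is weakly compact, one may take $U=E$. The closure of $C\cap U$ is $X$, and its boundary relative to $C$ is $C\cap\partial U$. Given $K:C\tos C$, we put
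\[
F:=\fix(K)\cap X,\qquad Z:=\mbox{the weak closure of }F\cap\partial U,
\]
and we consider the following assumptions.
\begin{itemize}
\item[(K1)] The restriction of $K$ to $X$ is lower semi-continuous, and each of its values is non-empty, convex, and either closed or finite-dimensional.
\item[(K2)] $F$ is weakly closed.
\item[(K3)] $K(x)\cap U\neq\emptyset$ for every $x\in F\cap\partial U$.
\end{itemize}

\begin{definition}
A function $f:C\times C\to\R$ satisfies the \emph{boundary coerciveness condition} (BCC) if for each $x\in Z$ there is $y\in K(x)\cap U$ with $f(x,y)\leq0$.
\end{definition}

The BCC implies (K3). Under (K2) we have $Z\subset F$, and the BCC has to be checked only on $F\cap\partial U$ if $E=\R^n$ or if $f$ vanishes on the diagonal. For $U=B_\rho\subset\R^n$ it is the special case $x=z$, $\|z\|=\rho$ of (U2).

The next definition is our substitute for (U1). The name is borrowed from Granas's theory of essential maps \cite{GD}.

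\begin{definition}\label{def-ess}
Assume (K1)--(K3). A selection $s:X\to C$ of $K$ is \emph{admissible} if $s(x)\in U$ for all $x\in F\cap\partial U$. The map $K$ is \emph{essential on} a weakly closed set $A\subset X$ if every admissible selection has a fixed point in $A$. When $A=X$ we simply say that $K$ is \emph{essential}.
\end{definition}

Admissible selections are produced by means of the map
\[
K_0(x):=\begin{cases}K(x)\cap U,&x\in Z,\\ K(x),&x\in X\setminus Z.\end{cases}
\]

\begin{lemma}\label{admissible}
Assume (K1)--(K3). Then $K_0$ is lower semi-continuous with non-empty convex values. If $\Phi:X\tos E$ is lower semi-continuous and $\emptyset\neq\Phi(x)\subset K_0(x)$ for all $x$, then there is an admissible selection $s$ with $s(x)\in\inn\cco\Phi(x)$ for all $x$.
\end{lemma}
\begin{proof}
Lower semi-continuity follows from Lemma \ref{rules}. A point $x\in Z$ lies either in $F\cap\partial U$, where (K3) applies, or in $F\cap U$, where $x\in K_0(x)$. So the values are non-empty.

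Let $s$ be given by Lemma \ref{selection}. Then $s(x)\in K(x)$: this is clear if $K(x)$ is closed, and follows from Lemma \ref{inner}(1) if $K(x)$ is finite-dimensional. By Lemma \ref{inner}(2), $s(x)\in U$ for $x\in Z$.
\end{proof}

We first show how essentiality can be verified.

\begin{proposition}\label{index}
Assume (K1)--(K3). The integer $\ind(K,U):=i_C(s,C\cap U)$ is the same for all admissible selections $s$, and $K$ is essential if it is non-zero. It equals $1$ in each of the following cases:
\begin{enumerate}
\item $K(x)\cap U\neq\emptyset$ for all $x\in X$;
\item $E=\R^n$ and for each $x\in C\cap\partial U$ there is $y\in K(x)$ with $[x,y]\cap U\neq\emptyset$;
\item there is $x_0\in C\cap U$ such that $x_0+\lambda(x-x_0)\notin K(x)$ for all $x\in(C\cap\partial U)\setminus F$ and $\lambda>1$.
\end{enumerate}
It is odd if $C=E$, $U=-U$ and $K(-x)=-K(x)$ for all $x\in\partial U$.
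\end{proposition}
\begin{proof}
Admissible selections exist by Lemma \ref{admissible}, and they form a convex set. Each of them is norm-continuous and has compact range, since $X$ is weakly compact. None has a fixed point $x\in\partial U$, for such a point would lie in $F\cap\partial U$ and so $x=s(x)\in U$. The first assertion now follows from the properties of the index.

Fix $x_0\in C\cap U$, the given point in case 3. For $x\in C\cap\partial U$, the half-line $L_x:=\{x_0+\lambda(x-x_0):\lambda\geq1\}$ does not meet $U$. It suffices to find an admissible $s$ with $s(x)\notin L_x$ for all $x\in C\cap\partial U$, because then no convex combination of $s$ and the constant map $x_0$ has a fixed point on $C\cap\partial U$.

In case 1, apply Lemma \ref{admissible} to $\Phi(x):=K(x)\cap U$; Lemma \ref{inner}(2) gives $s(X)\subset U$. In case 3, any admissible selection will do. In case 2, for $x\in C\cap\partial U$ put
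\[
P(x):=\{y\in E:\ x+t(y-x)\in U\mbox{ for some }t>0\}.
\]
This set is convex, contains $U$ and misses $L_x$, and $P$ has an open graph. Let $\Phi$ be $K_0\cap P$ on the closed set $C\cap\partial U$, and $K_0$ elsewhere. It is lower semi-continuous with non-empty values. Lemmas \ref{admissible} and \ref{inner}(2) give an admissible $s$ with $s(x)\in P(x)$ on $C\cap\partial U$.

For the last assertion, let $s$ be admissible and $\sigma(x):=\frac12(s(x)-s(-x))$. For $x\in\partial U$ we have $\sigma(x)\in K(x)$. If moreover $x\in F$, then $-x\in F$ and so $\sigma(x)\in U$. Hence no convex combination of $s$ and the odd map $\sigma$ has a fixed point on $\partial U$, and Borsuk's theorem applies.
\end{proof}

The following proposition is the only place where the existence proof uses essentiality. Patching a second map into $K$ along its fixed point set is the device used in \cite{Cu97,CGP,CHS}.

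\begin{proposition}\label{principle}
Assume (K1)--(K3), and let $K$ be essential on $A$. If $H:A\cap F\tos E$ is lower semi-continuous and $\emptyset\neq H(x)\subset K_0(x)$ for all $x\in A\cap F$, then $x\in\inn\cco H(x)$ for some $x\in A\cap F$.
\end{proposition}
\begin{proof}
The map $\Phi$ equal to $H$ on $A\cap F$ and to $K_0$ elsewhere is lower semi-continuous by Lemma \ref{rules}(3). The admissible selection given by Lemma \ref{admissible} has a fixed point $x\in A$. Then $x\in K(x)$, so $x\in A\cap F$ and $\Phi(x)=H(x)$.
\end{proof}

We turn to the function $f$. For $x\in F$ let
\[
R(x):=\{y\in K(x):f(x,y)<0\},\qquad G(x):=\{y\in K(x)\cap U:f(y,x)>0\},
\]
and consider the following assumptions.
\begin{itemize}
\item[(F1)] For each $x\in F$ we have $f(x,x)\geq0$ and, for all $y,z\in K(x)$ and $t\in\,]0,1[$,
\begin{align}\label{S}
f(x,y)\leq0\ \mbox{ and }\ f(x,z)<0\quad\Longrightarrow\quad f(x,ty+(1-t)z)<0.
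\end{align}
\item[(F2)] If $x\in F$ and $K(x)$ is infinite-dimensional, then $f(x,\cdot)$ is norm-continuous on $K(x)$.
\end{itemize}

\begin{proposition}\label{negative}
Assume (K1), (F1) and (F2). Let $x\in F$, and let $S$ be a subset of $\{y\in K(x):f(x,y)\leq0\}$ that meets $R(x)$. Then $\inn\cco S\subset R(x)$. In particular, $x\notin\inn\cco S$.
\end{proposition}
\begin{proof}
Put $D:=\cco S$, and fix $z\in S\cap R(x)$ and $w\in\inn D$.

If $K(x)$ is finite-dimensional, then $w\in\ri\co S$ by Lemma \ref{inner}(1). So $w$ is a convex combination of finitely many points of $S$ in which $z$ has positive weight. Starting from $z$ and bringing in the other points one at a time, we obtain $w\in R(x)$ from \eqref{S}.

Otherwise $K(x)$ is closed and $f(x,\cdot)$ is continuous on it. By \eqref{S}, the set $R(x)$ is convex and contains $]y,z[$ for every $y\in S$. Hence $D\subset\overline{R(x)}\subset K(x)$, and $f(x,\cdot)\leq0$ on $D$. The set $D\cap R(x)$ is non-empty and relatively open in $D$. Thus $w$ is a proper convex combination of a point of $R(x)$ and a point of $D$, and \eqref{S} gives $w\in R(x)$.

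The last assertion holds because $f(x,x)\geq0$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{main}
Assume (K1), (K2), (F1), (F2) and the BCC, and let $K$ be essential on a weakly closed set $A\subset X$; for instance, let $A=X$ and $\ind(K,U)\neq0$. Then $\qep(f,K)\cap A\neq\emptyset$ in each of the following cases.
\begin{enumerate}
\item The map $G:F\tos C$ is lower semi-continuous, $f$ has the upper sign property on $X$, and either
\begin{enumerate}
\item $f$ is quasi-monotone on $X$, or
\item $f$ is properly quasi-monotone on $X$ and $K(x)$ is finite-dimensional for all $x\in F$.
\end{enumerate}
\item The map $R:F\tos C$ is lower semi-continuous.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $A$ contains no solution, so that $R(x)\neq\emptyset$ for all $x\in A\cap F$. We claim that
\begin{align}\label{meet}
R(x)\cap U\neq\emptyset\quad\mbox{for every }x\in A\cap F\mbox{ such that }x\in Z\mbox{ or }f(x,x)=0.
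\end{align}
Indeed, there is $y\in K(x)\cap U$ with $f(x,y)\leq0$. For $x\in Z$ this is the BCC. For $x\notin Z$ we have $x\in U$, and we take $y=x$. If $z\in R(x)$, then by \eqref{S} the point $ty+(1-t)z$ belongs to $R(x)\cap U$ for $t<1$ close to $1$.

In the first case $f(x,x)=0$ on $F$. Given $x\in A\cap F$, choose $z\in R(x)\cap U$ by \eqref{meet}. Since $f(x,z)<0$, the upper sign property yields $y\in\,]x,z[$ with $f(y,x)>0$. This point lies in $K(x)\cap U$, and $f(x,y)<0$ by \eqref{S}. Therefore
\[
G(x)\cap R(x)\neq\emptyset\quad\mbox{for all }x\in A\cap F.
\]
Proposition \ref{principle}, applied to the restriction of $G$, gives $x\in A\cap F$ with $x\in\inn\cco G(x)$. Under (a) we have $f(x,\cdot)\leq0$ on $G(x)$, and this contradicts Proposition \ref{negative}. Under (b), Lemma \ref{inner}(1) gives $x\in\co G(x)$, which contradicts proper quasi-monotonicity.

In the second case, define $H$ on $A\cap F$ by $H(x):=R(x)\cap U$ if $x\in Z$, and $H(x):=R(x)$ otherwise. It is lower semi-continuous by Lemma \ref{rules}, its values are non-empty by \eqref{meet}, and $H(x)\subset K_0(x)$. Proposition \ref{principle} gives a point with $x\in\inn\cco H(x)$, and Proposition \ref{negative} is contradicted again.
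\end{proof}

The main theorem of \cite{CHS} is the particular case $E=\R^n$, $U=B_\rho$, with the index computed by the first criterion of Proposition \ref{index}.

\begin{corollary}[Theorem 3.1 in \cite{CHS}]\label{CHS}
Let $C\subset\R^n$ be non-empty, closed and convex. Let $K:C\tos C$ be lower semi-continuous with non-empty convex values and with $\fix(K)$ closed. Assume (U1) and (U2), and that \eqref{S} holds at every $x\in\fix(K)$. Then $\qep(f,K)$ meets $\overline B_\rho$ in each of the following cases.
\begin{enumerate}
\item On $C$, the function $f$ is properly quasi-monotone and has the upper sign property, and $x\mapsto\{y\in K(x)\cap\overline B_\rho:f(y,x)>0\}$ is lower semi-continuous on $\fix(K)$.
\item On $\fix(K)$, we have $f(x,x)\geq0$ and $x\mapsto\{y\in K(x):f(x,y)<0\}$ is lower semi-continuous with convex values.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $U=B_\rho$. Then (K1) and (K2) hold, (F2) is void, (U2) gives the BCC, and (U1) gives $\ind(K,U)=1$. In the first case, the upper sign property with $y=x$ gives $f(x,x)\geq0$, and $G$ is lower semi-continuous by Lemma \ref{rules}(2). So case 1(b) or case 2 of Theorem \ref{main} applies.
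\end{proof}

\begin{remark}
Case 1(a) of Theorem \ref{main} has no counterpart in \cite{CHS}; for constant $K$, quasi-monotone problems were treated in \cite{BP05,CG13}. We do not know whether the restriction on the dimension in case 1(b) can be removed.
\end{remark}

We now prove that essentiality is necessary. Call $f$ \emph{regular} if it satisfies (F1), (F2), the BCC and one of the two cases of Theorem \ref{main}.

\begin{theorem}\label{converse}
Assume (K1)--(K3). For every admissible selection $s$ there is a regular function $f$, convex in its second argument and zero on the diagonal, such that
\[
\qep(f,K)\cap X=\fix(s).
\]
Consequently, a weakly closed set $A\subset X$ meets $\qep(f,K)$ for every regular $f$ if and only if $K$ is essential on $A$.

If $E=\R^n$ and $U=B_\rho$, one can take $f(x,y)=\langle T(x),y-x\rangle$, where $T:C\to\R^n$ is continuous and $T(x)=x$ for $\|x\|\geq\rho-\delta$, for some $\delta>0$. This function satisfies (U2), provided that some function satisfies (U2) for the given $K$ and $\rho$.
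\end{theorem}
\begin{proof}
Put
\[
f(x,y):=\|y-s(x)\|-\|x-s(x)\|\quad\mbox{for }x\in X,
\]
and $f(x,y):=0$ for $x\notin X$. Assumptions (F1) and (F2) are clear. The BCC holds with $y=s(x)$ if $x\in\partial U$, and with $y=x$ if $x\in U$. Since the norm is weakly lower semi-continuous, $\{f<0\}$ is open in $X\times E$ for the product of the weak and norm topologies. So $R$ is lower semi-continuous by Lemma \ref{rules}(2). A fixed point of $s$ solves \eqref{QEP}, and at any other point of $X$ we have $f(x,s(x))<0$. Together with Theorem \ref{main}, this proves the equivalence.

Now let $E=\R^n$ and $U=B_\rho$. On $F\cap\partial U$ we have $\|s(x)\|<\|x\|$, and hence $\langle x,s(x)-x\rangle<0$. As $F$ is compact, there is $\delta\in\,]0,\rho/2[$ such that
\begin{align}\label{inward}
\langle x,s(x)-x\rangle<0\quad\mbox{for all }x\in F\mbox{ with }\|x\|\geq\rho-2\delta.
\end{align}
Let $\chi:\R^n\to[0,1]$ be continuous, equal to $1$ on $\overline B_{\rho-2\delta}$ and to $0$ outside $B_{\rho-\delta}$. Put $T(x):=x-\chi(x)s(x)$ on $X$, and $T(x):=x$ on $C\setminus X$. The function $f(x,y):=\langle T(x),y-x\rangle$ is continuous, and on $X$
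\[
f(x,s(x))=-\chi(x)\|s(x)-x\|^2+(1-\chi(x))\langle x,s(x)-x\rangle.
\]
By \eqref{inward} this is negative on $F\setminus\fix(s)$. Again by \eqref{inward}, the fixed points of $s$ lie in $B_{\rho-2\delta}$, so $T$ vanishes at them. Hence $f$ is regular and $\qep(f,K)\cap X=\fix(s)$.

Finally, suppose that some function satisfies (U2) with radii $\rho_z$. If $x\in K(z)$ and $\max\{\rho_z,\rho-\delta\}<\|x\|\leq\rho$, there is $y\in K(z)$ with $\|y\|<\|x\|$. For this $y$ we have $f(x,y)=\langle x,y-x\rangle<0$.
\end{proof}

\begin{remark}
Essentiality is therefore the weakest hypothesis on $K$ that can replace (U1) in Corollary \ref{CHS}. Note also that, for the operator $T$ above, a solution with $\|x\|>\rho$ must be the point of least norm of $K(x)$. If $K$ is not essential and has no such fixed points, for example if $\fix(K)\subset\overline B_\rho$, we obtain a problem with no solution at all. The functions constructed belong to case 2 of Theorem \ref{main}; we do not claim necessity within case 1 alone.
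\end{remark}

A map of index zero may still be essential. When the values have interior points in $\R^n$, a finer invariant settles the question completely. Let
\[
\Omega:=\{x\in C\cap U:\ x\in\Int K(x)\},
\]
and call an admissible selection $s$ \emph{interior} if $s(x)\in\Int K(x)$ for all $x\in X$. The use of Hopf's theorem to remove fixed points of index zero is classical for single-valued maps; see O'Neill \cite{ON}. Here the removal has to respect the constraint $s(x)\in K(x)$, and $\Omega$ is the region where this is possible.

\begin{theorem}\label{solid}
Let $E=\R^n$, assume (K1)--(K3), and suppose that $\Int K(x)\neq\emptyset$ for all $x\in X$. Then $\Omega$ is open and interior selections exist. For each connected component $W$ of $\Omega$, the integer
\[
d(W):=\deg(I-s,W,0)
\]
is the same for all interior selections $s$. The components $W_1,\dots,W_N$ with $d(W)\neq0$ are finite in number, and the following hold.
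\begin{enumerate}
\item For every regular $f$, each $\overline{W_i}$ contains a point of $\qep(f,K)$.
\item For some regular $f$, the set $\qep(f,K)\cap X$ has exactly $N$ points.
\end{enumerate}
In particular, $K$ is essential if and only if $N\geq1$. If the sets $\overline{W_i}$ are pairwise disjoint, then $N$ is the least number of solutions in $X$ that a regular $f$ can have.
\end{theorem}
\begin{proof}
The set $O:=\{(x,y):x\in X,\ y\in\Int K(x)\}$ is open in $X\times\R^n$ (see \cite[Theorem 5.9]{RW}). Indeed, a point $y\in\Int K(x)$ is interior to a simplex with vertices in $K(x)$. For $x'$ near $x$, the set $K(x')$ contains points close to these vertices, and hence a fixed ball about $y$. It follows that $\Omega$ is open in $X$. Being contained in $U\cap\Int C$, it is open in $\R^n$.

The values of $K_0$ are convex with non-empty interior. So Lemma \ref{admissible} with $\Phi=K_0$ and Lemma \ref{inner}(1) provide an interior selection $s_0$. The fixed points of any interior selection form a compact subset of $\Omega$. They therefore avoid the boundary of each component, and they meet only finitely many components. Since the interior selections form a convex set, $d(W)$ is well defined, and $N$ is finite.

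To prove assertion 1, let $W$ be a component, and suppose that an admissible selection $s$ has no fixed point in the compact set $\overline W$. For small $t>0$ the same is true of $(1-t)s+ts_0$, which is an interior selection. Hence $d(W)=0$. This shows that $K$ is essential on each $\overline{W_i}$, and Theorem \ref{main} applies.

To prove assertion 2, apply Lemma \ref{Hopf} to $v_0:=I-s_0$ on each of the finitely many components that contain a zero of $v_0$. We obtain a compact set $M\subset\Omega$ and a continuous map $v:X\to\R^n$ that equals $v_0$ outside $M$ and has exactly $N$ zeros. Since $O$ is open and $M$ is compact, there is $\varepsilon>0$ with $x+\overline B_\varepsilon\subset K(x)$ for all $x\in M$. Choose $c\in\,]0,1[$ with $c\|v\|\leq\varepsilon$ on $M$, and a continuous function $\tau:X\to[c,1]$ equal to $c$ on $M$ and to $1$ on $X\setminus\Omega$. Define
\[
s(x):=x-\tau(x)v(x).
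\]
On $M$ we have $s(x)\in x+\overline B_\varepsilon\subset K(x)$. On $\Omega\setminus M$ the point $s(x)$ lies between $x$ and $s_0(x)$, which both belong to $K(x)$. On $X\setminus\Omega$, and in particular on $C\cap\partial U$, we have $s=s_0$. So $s$ is an admissible selection with exactly $N$ fixed points, and Theorem \ref{converse} provides the required $f$.

The last two statements follow from what has been proved.
\end{proof}

The first example shows that Theorem \ref{main} cannot be reached by a better choice of the truncation set, or by a weaker condition for passing from the truncated problem to the original one.

\begin{example}\label{ex-trunc}
Let $C=\R$, $K(x)=[2x-1,2x+1]$ and $U=\,]-2,2[$. Then $\fix(K)=[-1,1]$, so the BCC is void. The selection $s(x)=2x$ gives $\ind(K,U)=-1$. Hence every regular $f$ has a solution.

For $f(x,y)=y-x$ the only solution is $x=1$. Let $[a,b]$, with $a<b$, be any interval that meets $K(x)$ for all $x\in[a,b]$. Taking $x=a$ and $x=b$ we find $-1\leq a<b\leq1$. So $a$ solves the problem with constraint map $K(x)\cap[a,b]$, but it does not solve the original problem.
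\end{example}

\begin{example}
For $r>0$ let $C=\R$, $K(x)=x+x^2-1+[-r,r]$ and $U=B_\rho$ with $\rho^2>1+r$. The selection $s(x)=x+x^2-1$ is interior, $\ind(K,U)=0$, and $\Omega=\{x:|x^2-1|<r\}$. For $r\leq1$ the set $\Omega$ has two components, of degrees $1$ and $-1$. For $r>1$ it has a single component, of degree $0$. By Theorem \ref{solid}, all regular problems are solvable exactly when $r\leq1$, and for $r<1$ they all have at least two solutions.

The map $K(x)=\{x+x^2\}$ is essential although $\Omega=\emptyset$. So the criterion of Theorem \ref{solid} does need interior points.
\end{example}

The next two examples concern the assumptions that are specific to infinite dimension. In both, $C$ is weakly compact and $U=E$, so coerciveness plays no role.

\begin{example}
The map $\mu\mapsto(2^{-k}\int t^k\,d\mu)_{k\geq0}$ identifies the probability measures on $[0,1]$, with their weak$^*$ topology, with a norm-compact convex set $C\subset\ell^2$. For each $\mu$ choose a point $t_\mu$ with $\mu(\{t_\mu\})=0$, and a closed nowhere dense set $N_\mu$ with $\mu(N_\mu)>0$. The latter is obtained by deleting small open intervals around a dense sequence of non-atoms. Let $K\equiv C$ and
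\[
f_1(\mu,\nu):=-\nu(\{t_\mu\}),\qquad f_2(\mu,\nu):=\nu(N_\mu)-\mu(N_\mu).
\]
Both functions vanish on the diagonal and are affine in $\nu$. The first is lower semi-continuous in $\nu$ and the second is upper semi-continuous in $\nu$.

The corresponding sets $R_1(\mu)$ and $R_2(\mu)$ are dense in $C$. Indeed, the first contains $(1-\varepsilon)\nu+\varepsilon\delta_{t_\mu}$ for all $\nu\in C$ and $\varepsilon\in\,]0,1[$, and the second contains all finitely supported measures carried by the complement of $N_\mu$. So $R_1$ and $R_2$ are lower semi-continuous, and neither problem has a solution. Thus continuity in (F2) cannot be weakened to either kind of semi-continuity.

Moreover, the constraint map $K:=R_1$ is lower semi-continuous with non-empty convex values and has no fixed point. So the closedness of the infinite-dimensional values in (K1) cannot be dropped.
\end{example}

\begin{example}
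Separability is also needed, as the following adaptation of \cite[Example 6.3]{Mi} shows. Let $\Gamma=[0,1]^2$, let $C$ be the closed unit ball of the Hilbert space $\ell^2(\Gamma)$ with unit vectors $e_\gamma$, and let $K\equiv C$. There is an injection $j:C\to[0,1]$. Each $x\in C$ has countable support, so we can choose $\gamma(x)\in\{j(x)\}\times[0,1]$ with $x_{\gamma(x)}=0$. The map $\gamma$ is injective.

The function $f(x,y):=-y_{\gamma(x)}$ is linear and continuous in $y$, and zero on the diagonal. There is no solution, since $e_{\gamma(x)}\in R(x)$. Yet $R$ is lower semi-continuous. If a norm-open set $V$ meets $C$, then $V\cap C$ contains a ball $y+B_{3\varepsilon}$. For all but finitely many $x$ we have $|y_{\gamma(x)}|<\varepsilon$, and then $y+2\varepsilon e_{\gamma(x)}\in R(x)\cap V$. So $\{x:R(x)\cap V\neq\emptyset\}$ has finite complement in $C$, and is weakly open.
\end{example}

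\section{Applications}\label{applications}

We apply the results to the two problems considered in \cite{CHS}.

\subsection{Quasi-variational inequality}

Let $C$, $U$, $X$ and $F$ be as in Section \ref{results}. Let $T:C\tos E^*$ have non-empty, convex and weak$^*$ compact values. We denote by $\qvi(T,K)$ the set of points $x\in K(x)$ for which some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\geq0$ for all $y\in K(x)$. Put
\[
f_T(x,y):=\max_{x^*\in T(x)}\langle x^*,y-x\rangle,\qquad x\in C,\ y\in E.
\]
Under (K1), Sion's minimax theorem \cite{Si} allows the infimum over $K(x)$ and the maximum over $T(x)$ to be interchanged for $x\in X$. Hence $\qvi(T,K)\cap X=\qep(f_T,K)\cap X$.

The map $T$ is \emph{pseudo-monotone in the sense of Brezis} on $X$ if the following holds. Whenever $u_k\wto x$ in $X$, $u_k^*\in T(u_k)$ and $\limsup_k\langle u_k^*,u_k-x\rangle\leq0$, for each $y\in X$ there is $x^*\in T(x)$ with
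\[
\langle x^*,x-y\rangle\leq\liminf_k\langle u_k^*,u_k-y\rangle.
\]

\begin{theorem}\label{QVI}
Assume (K1) and (K2), and that for each $x\in F\cap\partial U$ there is $y\in K(x)\cap U$ with $f_T(x,y)\leq0$. Let $K$ be essential on $A$. Then $\qvi(T,K)\cap A\neq\emptyset$ in each of the following cases.
\begin{enumerate}
\item On $X$, the map $T$ is single-valued and norm-to-norm continuous, and $f_T$ is quasi-monotone.
\item On $X$, the map $T$ is bounded and pseudo-monotone in the sense of Brezis.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $f_T$ vanishes on the diagonal and is convex and continuous in its second argument. So (F1), (F2) and the BCC hold.

In the first case, the continuity of $T$ gives the upper sign property. As $X$ is bounded, $(x,y)\mapsto\langle T(y),x-y\rangle$ is continuous on $X\times X$, with the weak topology on the first factor and the norm topology on the second. So $G$ is lower semi-continuous by Lemma \ref{rules}(2), and case 1(a) of Theorem \ref{main} applies.

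In the second case, suppose that $A$ contains no solution. Let $O$ be the interior of $\{f_T<0\}$ in $X\times E$, for the product of the weak and norm topologies, and put
\[
H(x):=\{y\in K(x)\cap U:(x,y)\in O\},\qquad x\in A\cap F.
\]
The map $H$ is lower semi-continuous, and $H(x)\subset R(x)\cap K_0(x)$. If its values are non-empty, Propositions \ref{principle} and \ref{negative} contradict each other. So it remains to show that $H(x)\neq\emptyset$ for a given $x\in A\cap F$.

First, for each $\varepsilon>0$ there is a weak neighbourhood of $x$ in $X$ on which $\langle u^*,u-x\rangle\geq-\varepsilon$ for all $u^*\in T(u)$. Otherwise we would find a sequence violating pseudo-monotonicity with $y=x$.

By \eqref{meet}, whose proof uses only (F1) and the BCC, there is $z\in R(x)\cap U$. The points $y_k:=x+(z-x)/k$ belong to $K(x)\cap U$. Suppose that $(x,y_k)\notin O$ for every $k\geq1$. Then we can choose $u_k\wto x$ in $X$, $v_k\in E$ and $u_k^*\in T(u_k)$ with
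\[
\|v_k-y_k\|\leq k^{-2},\qquad\langle u_k^*,v_k-u_k\rangle\geq0,\qquad a_k:=\langle u_k^*,u_k-x\rangle\geq-k^{-2}.
\]
Let $L$ be a bound for $T$ on $X$, and put $b_k:=\langle u_k^*,u_k-z\rangle$. Then
\[
\Bigl(1-\frac1k\Bigr)a_k+\frac{b_k}{k}=\langle u_k^*,u_k-y_k\rangle\leq\frac{L}{k^2}.
\]
Since $(b_k)$ is bounded, $a_k\to0$. Since $a_k\geq-k^{-2}$, we also get $b_k\leq(L+1)/k$. Pseudo-monotonicity now gives $x^*\in T(x)$ with $\langle x^*,x-z\rangle\leq0$, which contradicts $f_T(x,z)<0$. Hence some $y_k$ belongs to $H(x)$.
\end{proof}

\begin{remark}
Kanzow and Steck \cite[Theorem 4.4]{KS} treat bounded single-valued pseudo-monotone operators in an arbitrary Banach space. They assume that $K$ is weakly Mosco continuous and maps a weakly compact convex set into itself. Coercive problems are studied by penalization in \cite{BKP}. In separable spaces, Theorem \ref{QVI} contains the result of \cite{KS}: take that set as $C$, and $U=E$. It needs no invariant set, and it replaces the upper half of Mosco continuity by (K2). For instance, $K(x)=\overline B_{1+\|x\|/2}$ in $\ell^2$ is lower semi-continuous with $\fix(K)=\overline B_2$. It is not weakly Mosco continuous, since $2e_k\wto0$, $K(2e_k)=\overline B_2$ and $K(0)=\overline B_1$.
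\end{remark}

\subsection{Generalized Nash equilibrium problem}

Consider $p$ players with non-empty closed convex strategy sets $C_\nu\subset\R^{n_\nu}$, and let $C:=\prod_\nu C_\nu\subset\R^n$. We write $x=(x^\nu,x^{-\nu})$ to single out the strategy of player $\nu$. This player has a cost $\theta_\nu:C\to\R$ and a constraint map $K_\nu:\prod_{\mu\neq\nu}C_\mu\tos C_\nu$. A point $x$ is a \emph{generalized Nash equilibrium} if, for every $\nu$, the strategy $x^\nu$ belongs to $K_\nu(x^{-\nu})$ and minimizes $\theta_\nu(\cdot,x^{-\nu})$ over that set. The equilibria are the points of $\qep(f^{NI},K)$, where
\[
K(x):=\prod_{\nu=1}^pK_\nu(x^{-\nu}),\qquad f^{NI}(x,y):=\sum_{\nu=1}^p\bigl(\theta_\nu(y^\nu,x^{-\nu})-\theta_\nu(x)\bigr),
\]
and $f^{NI}$ is the Nikaid\^o--Isoda function \cite{NI}.

\begin{theorem}
Suppose that each $\theta_\nu$ is continuous, and convex in $x^\nu$, that each $K_\nu$ is lower semi-continuous with non-empty convex values, and that $\fix(K)$ is closed. Then the game has an equilibrium in each of the following cases.
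\begin{enumerate}
\item For some bounded open convex set $U$ that meets $C$, the function $f^{NI}$ satisfies the BCC and $K$ is essential.
\item $C=\R^n$, and there is a matrix $M$ with $\det(I-M)\neq0$ such that
\[
\sup_{y\in K(x)}\|y-Mx\|=o(\|x\|)\quad\mbox{as }\|x\|\to\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The product map $K$ satisfies (K1) and (K2). The function $f^{NI}$ is continuous, convex in $y$ and zero on the diagonal. So (F1) holds and $R$ is lower semi-continuous, and the first case follows from Theorem \ref{main}.

In the second case, take $\rho$ so large that $\|y-Mx\|<\|x-Mx\|$ whenever $\|x\|=\rho$ and $y\in K(x)$. Then $K$ has no fixed point on $\partial B_\rho$, so the BCC is void for $U=B_\rho$. Moreover, no convex combination of $M$ and a selection of $K$ has a fixed point on $\partial B_\rho$. Hence $\ind(K,B_\rho)=\operatorname{sign}\det(I-M)\neq0$, and the first case applies.
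\end{proof}

The first case contains \cite[Theorem 4.2, assumptions A1]{CHS}. The second imposes no growth condition on the costs and no bound on the norm of $M$, and it allows the feasible sets to leave every bounded set.

\end{document}
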